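# Complete Residual Connections on the Sphere Need Nearly Double Branch Width to Be Stable in Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sphere Retraction Normalizations (SpheretNorms) keep the hidden state on a sphere in $\mathbb R^d$. Their skip path, unlike the Euclidean one, is not an isometry. We ask how far a redesign can repair this. Consider any smooth connection that reads $m$ numbers from its branch, fixes the state when they vanish, and is *complete*: the branch can move every state in every tangent direction. Let $\mu(d)=2d-O(\log d)$ be the least number of vector fields that span every tangent space of $\mathbb{RP}^{d-1}$. If $m<\mu(d)$, the worst first-order distortion of the skip path is at least the smallest gain of the branch, and every SpheretNorm attains equality. The defect also accumulates when the connection is repeated with small steps $\alpha_l$. For any fixed $C^2$-bounded blocks, some bounded biases make the least singular value of the Jacobian at most $\exp(-c\sum_l\alpha_l)$ on all but exponentially few inputs. Independent, bounded, nondegenerate random biases give $\exp(-c\sum_l\alpha_l^2)$. The constant $c>0$ depends on the connection but not on the depth. At $m=2d-3$, by contrast, an explicit complete connection has an exactly isometric skip path. This locates the width threshold within $O(\log d)$, and exactly when $d-1$ is a power of two.

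> "In these days the angel of topology and the devil of abstract algebra fight for the soul of each individual mathematical domain."
> — Hermann Weyl

## 1 Introduction

The residual connection $h\mapsto h+u$ has two useful properties. The branch output $u$ can move the state in any direction, and for fixed $u$ the map is an isometry. Any distortion in a deep residual network therefore comes from the Jacobians of its blocks (He et al., 2016).

Zhang et al. (2026) study residual connections on the sphere. Their SpheretNorms project $u$ onto the tangent space and then apply a retraction. The first property survives, but the second does not. They bound the end-to-end Jacobian by $\exp(O(\sum_l\alpha_l))$, which is $\exp(O(\sqrt L))$ for their preferred schedule. They close by asking which connections propagate information with depth-independent conditioning, and what the optimal trade-off is.

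Changing the retraction cannot remove the distortion, because all retractions agree to first order. One could, however, replace the projection by a gate, a state-dependent preconditioner or a rotation. This leads to our question: *can any connection on the sphere have both properties of the Euclidean one?*

The answer depends on a quantity that the SpheretNorm framework holds fixed: the number $m$ of branch outputs, which we call the *width*. Width $d$ suffices in Euclidean space. On the sphere, nearly $2d$ is needed.

**Contributions.** For smooth complete connections, we prove the following.

1. Below width $\mu(d)$, the first-order distortion of the skip path is at least the gain of the branch. SpheretNorm attains this bound (Theorem 5).
2. Below width $\mu(d)$, a network that repeats one connection with small steps and $C^2$-bounded blocks degenerates with depth. The exponent has order $\sum\alpha_l$ for worst-case biases and at least $\sum\alpha_l^2$ for random biases, even if the blocks are constant (Theorem 7).
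3. Width $2d-3$ allows an isometric skip path. Width $O(d/\varepsilon^2)$ also allows all branch gains to lie in $[1-\varepsilon,1+\varepsilon]$ (Theorem 3).
4. At the usual width $m=d\ge3$, a depth-stable skip path exists exactly when $d\in\{3,4,7,8\}$ (Corollary 8).

## 2 Related Work

**Spherical and Orthogonal Connections.** Zhang et al. (2026) give sufficient conditions for good conditioning. They also show that a zero rotation angle does not control one layer, using a block with nonzero Jacobian. Helfrich et al. (2018), Sengupta et al. (2026) and Shahmansoori (2026) use Cayley transforms to make a recurrent or skip path orthogonal. We know of no earlier lower bound that covers all complete spherical connections.

**Bilinear Maps and Immersions.** An isometric complete connection gives a space of skew-symmetric matrices, and their vector fields descend to projective space. This link between bilinear maps and immersions is classical (Hopf, 1941; James, 1963), and Farber et al. (2003) apply it to motion planning. It settles the case of exact isometry. Our lower bounds concern nonlinear connections with no symmetry, which need not descend to projective space. Our constructions use known tools: an antisymmetric form of polynomial multiplication, and Gaussian measurements of low-rank matrices (Gordon, 1988; Candès and Plan, 2011).

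**Random Compositions.** Vanishing Lyapunov exponents are known to force an invariant measure on tangent directions (Furstenberg, 1963; Baxendale, 1989). We use the unitary-operator form of this idea, which Virtser (1979) and Goldsheid (2022) developed for matrix products. Dolgopyat and Krikorian (2007) prove rigidity for random maps close to rotations of even-dimensional spheres. The preprint arXiv:2612.31843 gives criteria for volume-preserving stochastic flows in terms of invariant measures and Killing fields. Our main new step, Proposition 6, excludes an invariant measure from the *number* of spanning vector fields alone. It assumes neither volume preservation nor closeness to rotations.

## 3 Background and Preliminary

Throughout, $d\ge3$ and $n=d-1$. We rescale the radius to one and write $S$ for the unit sphere in $\mathbb R^d$, with uniform probability measure $dh$. Its unit tangent bundle is
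$$V=\{(h,v):|h|=|v|=1,\ h^\top v=0\}.$$
Jacobians are maps between tangent spaces. Passing to an ambient Jacobian can only increase $\sigma_{\max}$ and decrease $\sigma_{\min}$.

**SpheretNorm.** Let $P_h=I-hh^\top$ and let $\mathcal R$ be a retraction. The update is
$$h_{l+1}=\mathcal R_{h_l}\bigl(\alpha_lP_{h_l}F_l(h_l)\bigr).$$
Suppose that every block $F_l$ equals the same constant unit vector $u$. The states $\mp u$ are then fixed, and the end-to-end Jacobian there is $\prod_l(1\pm\alpha_l)\,I$ for every retraction. The corresponding Euclidean network has Jacobian $I$.

**The Threshold.** Let $\mu(d)$ be the least number of continuous vector fields that span every tangent space of $\mathbb{RP}^{n}$. By Hirsch (1959), this is the immersion dimension of $\mathbb{RP}^n$ unless $n\in\{3,7\}$. The following bounds are consequences of known results; Appendix A.2 derives them.

**Proposition 1.** We have $2d-6\lceil\log_2d\rceil<\mu(d)\le2d-3$. If $d-1$ is a power of two, then $\mu(d)=2d-3$. If $d\notin\{3,4,7,8\}$, then $\mu(d)>d$.

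## 4 Proposed Method

### 4.1 Spherical Connections of Arbitrary Width

**Definition 2 (Spherical connection).** A *spherical connection of width $m$* is a $C^\infty$ map $\Phi:S\times\Omega\to S$ with $\Phi(h,0)=h$, where $\Omega$ is a neighborhood of $0\in\mathbb R^m$. Put
$$X(h)=\partial_u\Phi(h,0),\qquad X_u(h)=X(h)u.$$
The *gain* and the *strain* of $\Phi$ are
$$\gamma=\min_{(h,v)\in V}|X(h)^\top v|,\qquad \varsigma=\max_{(h,v)\in V,\ |u|\le1}|v^\top DX_u(h)v|.$$
The connection is *complete* if $\gamma>0$, that is, if every $X(h)$ maps onto $T_hS$.

The strain measures the first-order distortion of the skip path, since
$$|\partial_h\Phi(h,\alpha u)\,v|=1+\alpha\,v^\top DX_u(h)v+O(\alpha^2).\tag{1}$$
Every SpheretNorm is complete and has width $d$. The same holds for post-normalization $(h+u)/|h+u|$, and for $\mathcal R_h(P_hM(h)u)$ with any smooth invertible gate $M(h)$.

A network built from $\Phi$ has layers
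$$h_{l+1}=\Phi\bigl(h_l,\alpha_lF_l(h_l)\bigr),\qquad F_l:S\to\mathbb R^m,\quad l=1,\dots,L.$$
We write $J_l=\partial h_{l+1}/\partial h_l$ and $G_L(h_1)=J_L\cdots J_1$. We call $\Phi$ *depth-stable* if, for some $C,\tau>0$, the singular values of $G_L$ lie in $[1/C,C]$ for all depths, all inputs, all steps $\alpha_l\in(0,\tau]$ and all constant blocks of norm at most one. This is a condition on the skip path alone.

### 4.2 Connections with an Isometric Skip Path

Let $W:\mathbb R^m\to\mathfrak{so}(d)$ be linear, and define
$$\Phi_W(h,u)=\bigl(I-\tfrac12W(u)\bigr)^{-1}\bigl(I+\tfrac12W(u)\bigr)h.$$
The generator depends only on the branch output, whereas in Cay-SpheretNorm it also depends on $h$. Here $X_u(h)=W(u)h$, and the largest branch gain is $\kappa=\max_{|u|=1}\|W(u)\|$.

**Theorem 3 (Isometric connections).**

1. Every map $\Phi_W(\cdot,u)$ is an isometry. For all step sizes and differentiable blocks, the singular values of $J_l$ lie within $\kappa\alpha_l\|DF_l(h_l)\|$ of $1$.
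2. For $m=2d-3$, write $u=(u_3,\dots,u_{2d-1})$ and set $W(u)_{ij}=\operatorname{sgn}(j-i)\,u_{i+j}$ for $i\ne j$. Then $\Phi_W$ is complete.
3. If $0<\varepsilon<1$ and $m\ge25d/\varepsilon^2$, then some $W$ has $1-\varepsilon\le\gamma\le\kappa\le1+\varepsilon$.

See Appendix A.3 for the proof. Part 1 has the same form as the Euclidean estimate. The rotation angle and the size of the block output, which both enter Proposition 6 of Zhang et al., do not appear.

### 4.3 Analysis

We now show that the extra width is necessary. We treat one layer first, then prove a rigidity statement for the fields $X_u$, and finally deduce the depth-wise bound. That bound uses the following notion.

**Definition 4.** A network is *$s$-degenerate* if $\max_h\sigma_{\max}(G_L(h))\ge e^s$, and $\sigma_{\min}(G_L(h))\le e^{-s}$ outside a set of inputs of measure at most $2e^{-s}$.

**The optimal trade-off in one layer.**

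**Theorem 5 (Strain dominates gain).** Every spherical connection of width $m<\mu(d)$ satisfies $\varsigma\ge\gamma$. Every SpheretNorm satisfies $\varsigma=\gamma=1$.

The proof is in Appendix A.4. The worst-case ratio of strain to gain therefore cannot be reduced at all by widening the branch from $d$ to $\mu(d)-1$. After $O(\log d)$ further coordinates it can be zero.

**Invariant measures force an antipodal symmetry.** Strain need not accumulate. Conjugating $\Phi_W$ by a diffeomorphism generally creates strain, yet the result is still depth-stable. A depth-wise bound must exclude every cancellation of this kind.

A diffeomorphism $g$ of $S$ acts on $V$ by
$$\hat g(h,v)=\bigl(g(h),\,Dg(h)v/|Dg(h)v|\bigr).$$

**Proposition 6 (Rigidity).** Let $\Phi$ be complete. Suppose that the flows of all the fields $X_u$ preserve a common probability measure on $V$. Then they commute with a smooth involution of $S$ that has no fixed point, and $m\ge\mu(d)$.

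Appendix A.5 contains the proof. The conclusion cannot be strengthened to an invariant Riemannian metric. On the sphere in $\mathbb C^{d/2}$, take the fields of $\mathfrak u(d/2)$ together with $\chi(h)\,ih$, where $\chi$ is smooth, nonconstant and constant on Hopf circles. Their flows preserve volume and the field $ih$, so they preserve a measure on $V$. The last flow nevertheless shears without bound.

**Degeneration with depth.**

**Theorem 7 (Depth-wise lower bounds).** Fix a complete connection $\Phi$ of width $m<\mu(d)$, a number $K\ge0$, and a distribution $\mathcal D$ on the unit ball of $\mathbb R^m$ with nonsingular covariance. There are $c,\tau>0$, depending only on $\Phi,K,\mathcal D$, with the following property. Take any depth $L$, steps $\alpha_l\in(0,\tau]$ and fixed maps $f_l:S\to\mathbb R^m$ with $\|f_l\|_{C^2}\le K$. Let $F_l=f_l+b_l$.

1. If the biases $b_l$ are independent with law $\mathcal D$, and $s=c\sum_l\alpha_l^2$, then the network is $s$-degenerate with probability at least $1-e^{-s}$.
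2. If $\sum_l\alpha_l\ge1$, then some biases with $|b_l|\le1$ make the network $s$-degenerate for $s=c\sum_l\alpha_l$.

The proof is in Appendix A.6. Taking $f_l=0$ shows that the skip path alone causes the degeneration. The general case shows that no bounded blocks chosen before the biases can cancel it.

Neither order of $s$ can be increased in general (Appendix A.7). For $\alpha_l=\tau\lambda_l$, the orders are as follows.

| $\lambda_l$ | Worst-case biases | Random biases |
|---|---|---|
| $1$ | $L$ | $L$ |
| $1/\sqrt l$ | $\sqrt L$ | $\log L$ |
| $1/l$ | $\log L$ | $1$ |

The two columns match the upper estimates of Zhang et al. for their budgets $\mathcal S_L$ and $\mathcal A_L$. In particular, no complete connection of width below $\mu(d)$ improves the order of the exponent in their bound $\exp(O(\sqrt L))$.

**Corollary 8 (Width threshold).** The least width $m^*(d)$ of a complete depth-stable connection satisfies
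$$2d-6\lceil\log_2d\rceil<\mu(d)\le m^*(d)\le2d-3.$$
It equals $2d-3$ when $d-1$ is a power of two. Moreover, $m^*(d)\le d$ if and only if $d\in\{3,4,7,8\}$.

## 5 Thresholds at the nanoGPT Dimensions

For the three hidden dimensions used by Zhang et al., Appendix A.2 gives the following proved bounds.

| Model | $d$ | Theorems 5 and 7 apply for | An isometric complete connection exists at |
|---|---|---|---|
| S | 768 | $m\le1500$ | $m=1533$ |
| M | 1024 | $m\le2006$ | $m=2045$ |
| L | 1280 | $m\le2524$ | $m=2557$ |

## 6 Limitations

The constants in Theorem 7 come from compactness, so the theorem gives no numerical estimate at a given depth. It also assumes the same connection in every layer. Theorem 5 has neither restriction.

Completeness is essential. Dividing the coordinates in Theorem 3(2) between two layers gives two isometric connections of width below $d$ whose fields span only jointly.

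We do not bound $\kappa/\gamma$ at width $2d-3$. We report no training experiments and make no claim about loss or running time.

## 7 Conclusion and Future Work

For the skip path of complete spherical connections, the questions of Zhang et al. are governed by the width of the branch. Below $\mu(d)$, their projection has the best possible ratio of strain to gain, and degeneration with depth is unavoidable. At width $2d-3$ the skip path can be an isometry. Two questions remain: the exact value of $m^*(d)$, and whether the rate in Theorem 7(2) can be bounded below in terms of $\gamma$ alone when $f_l=0$.

## Appendix A Technical Proofs

### A.1 Results Used

We use the following published theorems.

**(T1)** Let $a(k)$ be the number of ones in the binary expansion of $k\ge1$. Then $\mathbb{RP}^{2(k+a(k)-1)}$ does not immerse in $\mathbb R^{4k-2a(k)}$ (Davis, 1984).

**(T2)** Let $\xi$ be the tautological line bundle. The group $\widetilde{KO}(\mathbb{RP}^n)$ is generated by $\xi-1$ and has order $2^{\phi(n)}$, where $\phi(n)$ counts the $j\in\{1,\dots,n\}$ with $j\equiv0,1,2,4\pmod 8$ (Adams, 1962).

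**(T3)** Let $Q$ be the quotient of $S^n$ by a smooth free involution. There is a homotopy equivalence $e:\mathbb{RP}^n\to Q$ (see López de Medrano, 1971), and $e^*TQ$ is stably isomorphic to $T\mathbb{RP}^n$. Indeed, the two bundles are stably fiber homotopy equivalent (Atiyah, 1961), and the $J$-homomorphism is injective on $\widetilde{KO}(\mathbb{RP}^n)$ (Adams, 1965).

**(T4)** Consider a foliation of a closed connected manifold. Suppose that the vector fields whose flows preserve it span every tangent space. Then the leaf closures are the fibers of a smooth fiber bundle, and the foliation restricts to a Lie foliation on each fiber (Molino, 1977; see Moerdijk and Mrčun, 2004, §3). On a simply connected manifold, the leaves of a Lie foliation are the components of the fibers of a submersion, its developing map.

**(T5)** Suppose that a sphere is a smooth fiber bundle with connected fiber, and that fiber and base have positive dimension. Then the fiber is a homotopy sphere of dimension $1$, $3$ or $7$ (Browder, 1963).

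**(T6)** A compact group acting effectively and transitively on a closed connected manifold is a Lie group (Montgomery and Zippin, 1955). If the manifold is a homotopy sphere, the action of the identity component is topologically conjugate to a transitive orthogonal action on a standard sphere (Montgomery and Samelson, 1943; Borel, 1950; Poncet, 1959; Bredon, 1961).

**(T7)** Let $\Gamma$ be a standard Gaussian matrix with $m$ rows, and let $T$ be a set of unit vectors with Gaussian width $w$. With probability at least $1-2e^{-t^2/2}$, every $x\in T$ satisfies $\bigl||\Gamma x|-\sqrt m\bigr|\le w+t+1$ (Gordon, 1988, with Gaussian concentration).

### A.2 Proof of Proposition 1

The fields $W(u)h$ of Theorem 3(2) are odd in $h$, so they descend to $\mathbb{RP}^n$. This gives $\mu(d)\le2d-3$.

Suppose now that $m$ fields span $T\mathbb{RP}^n$. Choose $k\ge1$ with $n'=2(k+a(k)-1)\le n$. Orthogonal projection gives $m$ spanning fields on $\mathbb{RP}^{n'}$. This space is nonorientable, so $m>n'$, and by Hirsch's theorem it immerses in $\mathbb R^m$. Hence (T1) gives
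$$\mu(d)>4k-2a(k).$$
The choices $k=378,505,634$ have $a(k)=6,7,6$ and give the table in Section 5. In general, put $\ell=\lceil\log_2d\rceil$ and $k=\lfloor n/2\rfloor-\ell+1$. If $k\ge1$, then $a(k)\le\ell$, so $n'\le n$ and $4k-2a(k)\ge2d-6\ell$. If $k<1$, then $2d-6\ell<0$ and there is nothing to prove.

The $m$ spanning fields also give a bundle $\eta$ of rank $m-n$ such that $T\mathbb{RP}^n\oplus\eta$ is trivial. Recall that $T\mathbb{RP}^n\oplus1=d\,\xi$. If $n$ is a power of two, the total Stiefel–Whitney class of $\eta$ is $(1+x)^{-n-1}=(1+x)^{n-1}$, where $x=w_1(\xi)$. Thus $m-n\ge n-1$, or $m\ge2d-3$.

Finally, suppose that $\mu(d)\le d$ and take $m=d$. Then $\eta$ is $1$ or $\xi$, so by (T2) the number $2^{\phi(n)}$ divides $d$ or $d+1$. This fails for $d=5,6$, where $2^{\phi(n)}=8$. It fails for $d\ge9$ because $2^{\phi(n)}\ge2^{(n-1)/2}>n+2$. ∎

### A.3 Proof of Theorem 3

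**Part 1.** For skew-symmetric $W$, the matrix $R=(I-W/2)^{-1}$ has norm at most one. The Cayley transform equals $2R-I$ and is orthogonal. Its derivative in the direction $\dot W$ is $R\dot WR$. Therefore
$$J_lv=(2R-I)v+\alpha_l\,R\,W\bigl(DF_l(h_l)v\bigr)R\,h_l.$$
For a unit vector $v$, the first term has norm one and the second has norm at most $\kappa\alpha_l\|DF_l(h_l)\|$.

**Part 2.** For $(h,v)\in V$, coordinate $k$ of $X(h)^\top v$ is
$$\sum_{i<j,\ i+j=k}(v_ih_j-v_jh_i).$$
Replacing $(v,h)$ by another basis $(a,b)$ of the same plane multiplies all these sums by one nonzero number. Choose the basis so that the first nonzero entries of $a$ and $b$ are in positions $p<q$. The sum for $k=p+q$ is then $a_pb_q\neq0$.

**Part 3.** Take independent standard Gaussian $d\times d$ matrices $\Gamma_i$, and put
$$W(u)=\frac1{\sqrt{2m}}\sum_iu_i(\Gamma_i-\Gamma_i^\top).$$
Coordinate $i$ of $X(h)^\top v$ is $\langle\Gamma_i,M\rangle/\sqrt m$, where $M=(vh^\top-hv^\top)/\sqrt2$. These matrices $M$ have Frobenius norm $1$ and nuclear norm $\sqrt2$. Their Gaussian width is thus at most $\sqrt2\,\mathbb E\|\Gamma_1\|\le\sqrt{8d}$. By (T7) with $t=2$, with positive probability,
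$$\bigl||X(h)^\top v|-1\bigr|\le\frac{\sqrt{8d}+3}{\sqrt m}\le5\sqrt{d/m}\le\varepsilon\quad\text{on }V.$$
The minimum and maximum of $|X(h)^\top v|$ on $V$ are $\gamma$ and $\kappa$. ∎

### A.4 Proof of Theorem 5

We may assume $\gamma>0$. Both $X(h)$ and $X(-h)$ map into $h^\perp$. The columns of $X(h)-X(-h)$ are therefore odd tangent fields, and they descend to $m$ fields on $\mathbb{RP}^n$. Since $m<\mu(d)$, they fail to span somewhere. Hence there is $(h,v)\in V$ with
$$X(h)^\top v=X(-h)^\top v.$$
Follow the great circle $y(t)=h\cos t+v\sin t$, and set $w(t)=X(y(t))^\top y'(t)\in\mathbb R^m$. Then $|w(t)|\ge\gamma$ and
$$w(\pi)=-X(-h)^\top v=-w(0).$$
Radial projection onto the sphere of radius $\gamma$ does not lengthen $w$, and the projected curve joins antipodal points. So $w$ has length at least $\pi\gamma$ on $[0,\pi]$.

On the other hand, $y''=-y$ is orthogonal to $X_u(y)$. It follows that $u^\top w'=y'^\top DX_u(y)\,y'$ for every $u$, and so $|w'|\le\varsigma$. Thus $\pi\gamma\le\pi\varsigma$.

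For a SpheretNorm, $X(h)=P_h$. Then $|X(h)^\top v|=1$ and $v^\top DX_u(h)v=-h^\top u$, so $\gamma=\varsigma=1$. ∎

### A.5 Proof of Proposition 6

We will split $S$ into an invariant family of spheres and take the antipodal map of each one.

Let $\nu$ be the invariant measure. Let $\varphi_u$ be the time-one flow of $X_u$, and let $\mathcal G$ be the group these maps generate. At any point $o$, the map $u\mapsto\varphi_u(o)$ has surjective derivative $X(o)$ at zero. So near $o$ there is a smooth function $u(x)$ with
$$u(o)=0,\qquad\varphi_{u(x)}(o)=x.\tag{2}$$
The orbits of $\mathcal G$ are therefore open, and $\mathcal G$ is transitive. By (2), every $\mathcal G$-invariant field of subspaces or inner products is smooth, and so is every self-map of $S$ that commutes with $\mathcal G$.

**Step 1: Conditional measures at every point.** Let $\pi:V\to S$ be the projection. For $\psi\in C^\infty(V)$, put $T_\psi=\pi_*(\psi\nu)$. Write $\hat X_u$ for the generator of the lifted flow. For $\chi\in C^\infty(S)$, invariance gives $\int\hat X_u(\psi\cdot\chi\circ\pi)\,d\nu=0$, that is,
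$$\int X_u\chi\;dT_\psi=-\int\chi\;dT_{\hat X_u\psi}.$$
The fields $X_u$ span, so iterating this identity shows that all distributional derivatives of $T_\psi$ are measures. By Sobolev embedding, $T_\psi=\rho_\psi\,dh$ with $\rho_\psi$ smooth.

The probability measure $\rho_1\,dh$ is $\mathcal G$-invariant, so transitivity gives $\rho_1>0$ everywhere. The positive functional $\nu_x(\psi)=\rho_\psi(x)/\rho_1(x)$ defines a probability measure. It is carried by $\pi^{-1}(x)$, because $\rho_{\chi\circ\pi}=\chi\rho_1$. For $g\in\mathcal G$, the identity $\hat g_*\nu_x=\nu_{g(x)}$ holds almost everywhere by uniqueness of disintegration. By continuity it holds everywhere.

**Step 2: An invariant conformal subbundle.** Fix $o$ and put $H=\{Dg(o):g\in\mathcal G,\ g(o)=o\}$. This group preserves $\nu_o$. Among the subspaces of $T_oS$ whose unit spheres have positive $\nu_o$-mass, choose $E_o$ of least dimension. Distinct $H$-translates of $E_o$ have equal mass and null intersections, so there are finitely many.

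The stabilizer of $E_o$ in $H$ preserves the restriction of $\nu_o$ to $E_o$, which gives no mass to proper subspaces. Its image in $PGL(E_o)$ is relatively compact, by Furstenberg's argument: otherwise some sequence of its elements, scaled to norm one, converges to a singular map $A\ne0$. Since $\ker A$ is null, the invariant measure would be carried by the proper subspace $\operatorname{im}A$. The stabilizer therefore preserves a conformal class of inner products on $E_o$.

The pair consisting of $E_o$ and this class has a finite $H$-orbit. By (2), its $\mathcal G$-orbit is a finite covering space of $S$. The covering is connected, because $\varphi_{tu_1}\cdots\varphi_{tu_r}$, for $0\le t\le1$, joins the identity to a general element of $\mathcal G$. Since $S$ is simply connected, there is only one sheet. We obtain a nonzero invariant subbundle $E\subset TS$ with an invariant conformal class.

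**Step 3: A fibration by spheres.** Define $E^0=0$, $E^1=E$ and $E^{j+1}=E^j+[E,E^j]$. Each $E^j$ is $\mathcal G$-invariant and hence is a smooth subbundle. The sequence stabilizes at an involutive subbundle, which defines a $\mathcal G$-invariant foliation.

By (T4), the leaf closures are the fibers of a bundle. By (T5), a fiber is either $S$ or a homotopy sphere of dimension $1$, $3$ or $7$. A one-dimensional fiber is a single leaf. Any other fiber is simply connected, so its leaves are closed by (T4). They are also dense in the fiber, so again the fiber is a single leaf. Let $N$ be the leaf through $o$.

**Step 4: An invariant metric on $E$.** The invariant volume $\rho_1\,dh$ induces smooth positive conditional volumes on the fibers, and $\mathcal G$ permutes them. If $g\in\mathcal G$ fixes $o$, it follows that $Dg(o)$ has determinant $\pm1$ on $T_oN$.

On $E_o$, the map $Dg(o)$ is an orthogonal map times some $\lambda>0$. Iterated brackets give equivariant surjections $E_o^{\otimes j}\to E_o^j/E_o^{j-1}$. All eigenvalues on this quotient thus have modulus $\lambda^j$. The absolute determinant on $T_oN$ is then a positive power of $\lambda$, which forces $\lambda=1$. So $H$ preserves an inner product on $E_o$, and $\mathcal G$ preserves a smooth metric on $E$.

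**Step 5: A canonical involution of $N$.** Measure distance in $N$ by the lengths of curves tangent to $E$. By the Chow–Rashevskii theorem, this is a finite metric that induces the manifold topology. Its isometry group $\mathcal K$ is compact. It contains the restriction of every $g\in\mathcal G$ with $g(N)=N$, and these restrictions act transitively on $N$. By (T6), we may identify $N$ with a standard sphere on which the identity component $\mathcal K^0$ acts orthogonally and transitively.

Let $B$ be the stabilizer of $o$ in $\mathcal K^0$. Let $Z$ be the group of homeomorphisms of $N$ that commute with $\mathcal K^0$. As for any compact homogeneous space, $Z$ is the compact Lie group $\operatorname{Norm}_{\mathcal K^0}(B)/B$ and acts freely. The map $z\mapsto z(o)$ is a homeomorphism from $Z$ onto the fixed set of $B$.

In the orthogonal model, that fixed set is the unit sphere of a linear subspace. A compact Lie group homeomorphic to a sphere is $\mathbb Z/2$, $U(1)$ or $SU(2)$. In each case $Z$ has exactly one element $\iota_N$ of order two. The group $\mathcal K$ normalizes $\mathcal K^0$ and hence $Z$, so it commutes with $\iota_N$.

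**Step 6: Descent to projective space.** Define
$$\iota(g(x))=g(\iota_N(x)),\qquad g\in\mathcal G,\ x\in N.$$
If $g(x)=g'(x')$, then $g^{-1}g'$ preserves $N$ and commutes with $\iota_N$ there. So $\iota$ is well defined. It is an involution without fixed points and commutes with $\mathcal G$, so it is smooth by (2).

The fields $X_u$ now descend to $Q=S/\iota$ and span $TQ$. Thus $TQ\oplus\eta$ is trivial of rank $m$ for some bundle $\eta$. By (T3), $T\mathbb{RP}^n\oplus e^*\eta$ is stably trivial. If $m>n$, its rank exceeds the dimension of the base, so it is trivial. Projecting a frame onto $T\mathbb{RP}^n$ gives $\mu(d)\le m$. If $m=n$, then $S$ is parallelizable and $n\in\{3,7\}$. In that case $\mathbb{RP}^n$ is parallelizable too, and $\mu(d)=m$. ∎

### A.6 Proof of Theorem 7

Let $\omega$ be the rotation-invariant probability measure on $V$. For a $C^2$ diffeomorphism $g$ of $S$, the Jacobian of $\hat g$ with respect to $\omega$ is
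$$j_g(h,v)=|\det Dg(h)|^2\,|Dg(h)v|^{-n}.\tag{3}$$
Indeed, the base contributes $|\det Dg|$, and the map $v\mapsto Av/|Av|$ of $S^{n-1}$ has Jacobian $|\det A|\,|Av|^{-n}$. The operator
$$U_g\phi=j_g^{1/2}\cdot\phi\circ\hat g$$
is an isometry of the real space $L^2(\omega)$, and $U_{g'\circ g}=U_gU_{g'}$.

A *run* is a sequence of consecutive layers that share one bias $b$. Its *mass* $t$ is the sum of its step sizes, and $R_b$ denotes its composite map. For small $t$, each layer is $C^1$-close to the identity, so $R_b$ is a diffeomorphism.

**Lemma 9 (Uniform spectral gap).** There are $c_0,\tau_0>0$, depending only on $\Phi,K,\mathcal D$, such that every run of mass $t\le\tau_0$ satisfies
$$\|\mathbb E_{b\sim\mathcal D}\,U_{R_b}\|\le1-c_0t^2.$$

*Proof.* A vector field $Y$ on $S$ lifts to the field
$$\hat Y(h,v)=\bigl(Y,\ DYv-(v^\top DYv)v\bigr)$$
on $V$, which depends linearly on $Y$. Put $Y_l(h)=X(h)f_l(h)$. Layer $l$ equals $\mathrm{id}+\alpha_l(Y_l+X_b)+O(\alpha_l^2)$ in $C^1$. The $C^2$ bound on $f_l$ makes the lifted fields uniformly Lipschitz, and a point of $V$ moves by $O(t)$ during the run. Telescoping gives, for each $\psi\in C^\infty(V)$,
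$$\psi\circ\hat R_b=\psi+\sum_l\alpha_l\hat Y_l\psi+t\,\hat X_b\psi+O(t^2).\tag{4}$$
The error is uniform, with a constant depending only on $\psi,\Phi,K$.

Suppose that the lemma fails. For each large $k$ there are then a run of mass $0<t_k\le1/k$ and unit vectors $\phi_k,\phi_k'$ with
$$\mathbb E\langle U_{R_b}\phi_k,\phi_k'\rangle>1-t_k^2/k.$$
Equivalently, $\mathbb E\|U_{R_b}\phi_k-\phi_k'\|^2<2t_k^2/k$.

Let $\nu_k=(\phi_k')^2\omega$ and $\zeta_k(b)=\int\psi\circ\hat R_b\,d\nu_k$. A change of variables gives
$$\int\psi\,\phi_k^2\,d\omega=\int(\psi\circ\hat R_b)\,(U_{R_b}\phi_k)^2\,d\omega.$$
By Cauchy–Schwarz,
$$\Bigl|\zeta_k(b)-\int\psi\,\phi_k^2\,d\omega\Bigr|\le2\|\psi\|_\infty\,\|U_{R_b}\phi_k-\phi_k'\|.$$
Hence $\zeta_k(b)$ has standard deviation $O(t_k/\sqrt k)$.

The first two terms on the right of (4) do not depend on $b$. So the linear function $b\mapsto\int\hat X_b\psi\,d\nu_k$ has standard deviation $O(k^{-1/2}+t_k)$. Since $\mathcal D$ has nonsingular covariance, this linear function tends to zero.

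As $V$ is compact, a subsequence of $\nu_k$ converges weakly to a probability measure $\nu$. It satisfies $\int\hat X_u\psi\,d\nu=0$ for all $u$ and $\psi$, so every lifted flow preserves it. Since $m<\mu(d)$, this contradicts Proposition 6. ∎

**From the gap to singular values.** Divide the network into runs of masses $t_i\le\tau_0$, and give the runs independent biases with law $\mathcal D$. Let $\Psi$ be the end-to-end map, and put $\mathcal I=\int j_\Psi^{1/2}\,d\omega=\langle U_\Psi1,1\rangle$. Independence and Lemma 9 give
$$\mathbb E\,\mathcal I\le\prod_i(1-c_0t_i^2)\le\exp\Bigl(-c_0\sum_it_i^2\Bigr).$$
Set $q=n+n^2/2$ and $s=c_0\sum_it_i^2/(2q+2)$. By Markov's inequality, the event
$$\mathcal I\le e^{-(q+1)s}\tag{5}$$
has probability at least $1-e^{-s}$. We claim that (5) makes the network $s$-degenerate.

Write $\delta(h)=|\det G_L(h)|$. Since $\Psi$ is a diffeomorphism, $\int\delta\,dh=1$. By (3),
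$$\mathcal I\ge\int\delta\,\sigma_{\max}^{-n/2}\,dh\ge\bigl(\max_h\sigma_{\max}\bigr)^{-n/2}.\tag{6}$$
Together with (5), this gives $\max_h\sigma_{\max}\ge e^s$.

The set where $\delta>e^s$ has measure at most $e^{-s}$. At a point where $\delta\le e^s$ and $\sigma_{\min}>e^{-s}$, we have
$$\delta\ge e^{-ns},\qquad\sigma_{\max}\le\delta\,\sigma_{\min}^{-(n-1)}\le e^{ns}.$$
The integrand in (6) is at least $e^{-qs}$ there. By (5), such points have measure at most $e^{qs}\mathcal I\le e^{-s}$. Hence $\sigma_{\min}\le e^{-s}$ outside a set of measure $2e^{-s}$, which proves the claim.

**Choice of runs.** Let $\tau=\min(\tau_0,1)/2$. For part 1, make each layer its own run, so that $\sum t_i^2=\sum\alpha_l^2$.

For part 2, group the layers greedily into runs of mass in $[\tau,2\tau]$, followed by at most one run of mass below $\tau$. Then
$$\sum_it_i^2\ge\tau\Bigl(\sum_l\alpha_l-\tau\Bigr)\ge\frac\tau2\sum_l\alpha_l.$$
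The event (5) has positive probability, so some biases realize it. An $s$-degenerate network is also $s'$-degenerate for $0\le s'\le s$. Both parts therefore hold with $c=c_0\tau/(4q+4)$. ∎

### A.7 Sharpness of the Orders and Proof of Corollary 8

For small $\tau$, the singular values of $J_l$ lie in $[e^{-C\alpha_l},e^{C\alpha_l}]$. No choice of biases can therefore give $s>C\sum\alpha_l$.

Now let $f_l=0$ and let $\mathcal D$ have mean zero. The linear term in (1) then has mean zero, and so does the corresponding term for $J_l^{-\top}$. Conditionally on the earlier layers, each of $J_l$ and $J_l^{-\top}$ multiplies the expected squared length of a vector by at most $1+C\alpha_l^2$. At each input this gives
$$\mathbb E\|G_L\|_F^2,\quad\mathbb E\|G_L^{-1}\|_F^2\ \le\ n\exp\Bigl(C\sum_l\alpha_l^2\Bigr).$$
By Markov's inequality, the order $\sum\alpha_l^2$ in Theorem 7(1) cannot be increased.

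For Corollary 8, apply Theorem 7(2) with $f_l=0$ and a small constant step. This gives $m^*(d)\ge\mu(d)$, and Theorem 3 gives $m^*(d)\le2d-3$. By Proposition 1, it remains only to treat the four exceptional dimensions. For $d=3,7$, take $W(u)h=u\times h$, of width $d$. For $d=4,8$, let $W(u)$ be left multiplication by an imaginary quaternion or octonion, of width $d-1$. In each case $W(u)$ is skew-symmetric and $u\mapsto W(u)h$ maps onto $h^\perp$. So $\Phi_W$ is complete and depth-stable. ∎
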